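# The Critical Noise Level of Model-Free Optimal Voltage Control with Fast Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free voltage controllers learn network sensitivities from small probing signals, and sensor noise corrupts what they learn. We determine how much white measurement noise the extremum seeking primal-dual controller of Chen, Poveda and Li can withstand under sufficiently fast probing. We assume independent noises of equal intensity, strict feasibility, and that each monitored bus can reach only one of its two voltage limits. The last condition can be dropped if the two multipliers of each bus are merged. For an affine network, the critical intensity is $a\sqrt\epsilon/\|\lambda^\circ\|$, regardless of the costs and gains. Here $a$ is the probing amplitude, $\epsilon$ is the filter time constant, and $\lambda^\circ$ is the multiplier, assumed unique, of an auxiliary problem whose objective depends only on the capacity sets. Below this intensity, the controller's multipliers have bounded exponential moments and the voltage limits hold on long-run average. Above it, from every initial state and with probability one, the multipliers diverge linearly and the average voltages violate the limits by an amount that we identify. The result extends to nonlinear power flow under a uniqueness condition, for small probing amplitude and primal gain.

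## I. Introduction

Distribution networks increasingly rely on inverters and static Var compensators (SVCs) to hold their voltages within limits. Feedback controllers of primal-dual type [2], [3] coordinate these devices through multipliers that integrate the measured violations. They need the sensitivities of the voltages to the power injections, which are often unknown. Extremum seeking (ES) estimates such gradients from sinusoidal probing [4]. Chen, Poveda and Li [1] combined ES with projected primal-dual dynamics, and obtained a controller that needs no network model and always respects the device capacities.

This controller depends entirely on voltage measurements, so its tolerance to noise matters. The guarantees in [1] and its generalization [5] cover bounded disturbances of an unspecified small size, on compact sets of initial states. Larger, Gaussian noise is examined in [1] by simulation.

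Other results do not locate the limit of this tolerance either. Reference [6] proves input-to-state stability of saddle-point dynamics under additive disturbances, and [7] gives sufficient conditions for stability with an inexact Jacobian. References [8]–[10] handle random errors by using vanishing or horizon-dependent step sizes. Reference [11] characterizes the bias caused by noisy constraint values when the Jacobian is exact.

We ask: *at what noise level does the controller of [1] stop enforcing the voltage limits?* One might expect that it never does, because the noise has zero mean and a persistent violation makes the multipliers grow. However, the multipliers amplify the error in the sensitivities as much as the sensitivities themselves. Once the projection saturates, larger multipliers produce no further correction.

**Contributions.** Under Assumptions 1–4 below and sufficiently fast probing, we prove the following.

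1) (*Exact Threshold*). One convex minimization gives the critical noise level. The multipliers are stochastically bounded below it and diverge almost surely above it, from every initial state.

2) (*Failure Mode*). Above the threshold, the long-run voltages and the growth of the multipliers are given, to any prescribed precision, by an explicit penalized problem.

3) (*Independence of Gains*). For the affine model analyzed in [1], the threshold is the same for all costs, gains and step sizes. For nonlinear models, the same construction applies when the probing amplitude and the primal gain are small.

4) (*Geometry*). The threshold is infinite exactly when the Steiner point of the capacity set satisfies the voltage limits. Enlarging a device can lower it, and so can sharing one controller among electrically separate feeders.

To our knowledge, this is the first exact noise threshold for a constrained ES controller. The theorems concern the closed loop at finite probing frequency, and not only its averaged model.

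Several ingredients are known. That zero-mean noise and saturation can defeat integral action was observed for anti-windup loops in [12]. The equivalence between random perturbation of a linear objective and convex regularization comes from [13]–[15]. The link between multiplier norms and exact penalties is classical [16], and our last-visit estimate follows the queueing argument of [17]. The new step is a Lyapunov function whose drift is negative on both sides of the threshold, and which loses positivity exactly there.

Section II presents the model. Section III constructs the threshold, and Section IV states the results. Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $[\cdot]_+$ is the entrywise positive part. The support function of a set $\mathcal S$ is $h_{\mathcal S}(w):=\sup_{x\in\mathcal S}w^\top x$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

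## II. Problem Formulation and Preliminaries

### A. Voltage Control with Noisy Measurements

Let $x=(x_i)\in\mathbb R^N$ collect the injections of the devices, and let $v(x)\in\mathbb R^M$ be the voltages at the monitored buses. The optimal voltage control problem is
$$\min_{x\in\mathcal X}\ c(x)\quad\text{s.t.}\quad \underline v\le v(x)\le\bar v. \tag{1}$$
Here $\mathcal X=\prod_i\mathcal X_i$ is the capacity set, reduced as in [1] to leave room for probing. The applied injection is
$$\hat x=x+a\sin(\omega t),\qquad \omega_n=2\pi\kappa_n/\varepsilon_\omega,$$
with fixed distinct $\kappa_n>0$. We consider amplitudes for which $\mathcal X+[-a,a]^N$ lies in a fixed compact convex set $\mathcal X^+$, the physical capacity set.

**Assumption 1.** Each $\mathcal X_i$ is compact and convex with nonempty interior, and $\nabla c$ is Lipschitz. The Jacobian $A(x)$ of $v$ is $L_v$-Lipschitz on $\mathcal X^+$, with $L_v=0$ if $v$ is affine. Some $x\in\mathcal X$ satisfies $\underline v<v(x)<\bar v$.

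The sensors report $dy=v(\hat x)\,dt+\sigma\,dB$, where $\sigma>0$ and $B$ is a standard Brownian motion in $\mathbb R^M$. The controller of [1] is then
$$
\begin{aligned}
\dot x&=k_x(u-x),\\
u&=\mathrm{Proj}_{\mathcal X}\big(x-\alpha_x[\nabla c(x)+\xi^\top(\lambda^+-\lambda^-)]\big),\\
\dot\lambda^+&=k_\lambda\big([\lambda^++\alpha_\lambda(\mu-\bar v)]_+-\lambda^+\big),\\
\dot\lambda^-&=k_\lambda\big([\lambda^-+\alpha_\lambda(\underline v-\mu)]_+-\lambda^-\big),\\
\epsilon\,d\xi&=-\xi\,dt+\tfrac2a\,dy\,\sin(\omega t)^\top,\\
\epsilon\,d\mu&=-\mu\,dt+dy.
\end{aligned}\tag{2}
$$
The filters $\xi\in\mathbb R^{M\times N}$ and $\mu\in\mathbb R^M$ estimate the Jacobian and the voltages. All parameters are positive. Initial states are deterministic, with $x(0)\in\mathcal X$ and $\lambda^\pm(0)\ge0$.

The noise enters the filters additively. Subtracting its contribution leaves a locally Lipschitz differential equation, whose solution exists for all time and keeps $x\in\mathcal X$ and $\lambda^\pm\ge0$.

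▲ Define $\gamma:=k_\lambda\alpha_\lambda$ and the *noise level*
$$s:=\frac{\sigma}{a\sqrt\epsilon}.\tag{3}$$
In the limit of fast probing, $s$ is the steady-state standard deviation of the noise in each entry of $\xi$.

### B. Signed Form of the Dual Dynamics

We work with one signed multiplier per bus, which obeys
$$\dot\lambda=\gamma(\mu-\pi),\qquad \pi:=\mathrm{Proj}_{\mathcal V}(\mu+\lambda/\alpha_\lambda).\tag{4}$$

**Assumption 2.** One of the following holds.

(a) (*One reachable limit*). For each $j$, either $v_j>\underline v_j$ on $\mathcal X^+$ or $v_j<\bar v_j$ on $\mathcal X^+$.

(b) (*Merged multipliers*). In (2), $\lambda^+-\lambda^-$ is replaced by a vector $\lambda$ that follows (4) with $\mathcal V=\prod_j[\underline v_j,\bar v_j]$.

Case (a) concerns the unmodified controller. It holds, for instance, if the devices cannot swing any monitored voltage across the whole band. At each bus, choose an unreachable limit and call it *idle*, and call the other limit *live*. Let $\mathcal V$ be the product of the half-lines given by the live limits. Put $\lambda_j=\lambda_j^+$ if the upper limit is live and $\lambda_j=-\lambda_j^-$ otherwise, and let $\zeta_j\ge0$ be the multiplier of the idle limit. Then $\lambda$ satisfies (4) exactly.

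Case (b) is a proximal dual update in the sense of [18], and it places no condition on the band. There we put $\zeta=0$.

▲ Let $\mathcal K$ be the domain of $h_{\mathcal V}$, which is an orthant in case (a) and $\mathbb R^M$ in case (b). Let $\mathbb S$ be the set of unit vectors in $\mathcal K$. Then $\lambda(t)\in\mathcal K$ for all $t$, and $h_{\mathcal V}$ is Lipschitz on $\mathcal K$.

### C. Preliminaries on Gaussian Smoothing

For a standard Gaussian vector $g\in\mathbb R^N$, define
$$H(w):=\mathbb E\,h_{\mathcal X}(w+g),\qquad \Omega(x):=\sup_w\,[w^\top x-H(w)].\tag{5}$$
The function $H$ is smooth and convex, and $\nabla H(w)\in\mathcal X$ is the expected maximizer of $(w+g)^\top x$ over $\mathcal X$ [14], [15]. We use three further facts.

- Since $h_{\mathcal X}\le H\le h_{\mathcal X}+H(0)$, the function $\Omega$ has domain $\mathcal X$ and takes values in $[-H(0),0]$ there. It is lower semicontinuous.
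- The Hessian of $H$ is block diagonal. For a unit vector $e$ in one block and any constant $c_0$, we have $e^\top\nabla^2H(w)e=\mathbb E[(e^\top\nabla h_{\mathcal X}(w+g)-c_0)\,e^\top g]$. Thus $\nabla H$ is Lipschitz with constant $L_H:=\max_i\mathrm{diam}(\mathcal X_i)/\sqrt{2\pi}$, and $\Omega$ is $1/L_H$-strongly convex.
- $H$ is strictly convex. Otherwise $h_{\mathcal X}$ would be affine on every translate of some segment, and $\mathcal X$ would have zero width in that direction.

The minimizer $x^{\rm St}:=\nabla H(0)$ of $\Omega$ is the *Steiner point* of $\mathcal X$ [19]. For an SVC with range $[\underline q,\bar q]$ it is the midpoint, and
$$H'(w)=\underline q+(\bar q-\underline q)\Phi(w),\qquad \Omega(q)=-(\bar q-\underline q)\,\varphi\Big(\Phi^{-1}\Big(\frac{q-\underline q}{\bar q-\underline q}\Big)\Big).\tag{6}$$

## III. Construction of the Threshold

### A. An Auxiliary Voltage Control Problem

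Replace the cost in (1) by $\Omega$:
$$\min_{x\in\mathcal X}\ \Omega(x)\quad\text{s.t.}\quad v(x)\in\mathcal V.\tag{7}$$
The Lagrange dual of (7) is the minimization of the convex function
$$F(\lambda):=h_{\mathcal V}(\lambda)-\min_{x\in\mathcal X}\,[\Omega(x)+\lambda^\top v(x)].\tag{8}$$
For $v(x)=Ax+b$, this reads $F(\lambda)=h_{\mathcal V}(\lambda)-b^\top\lambda+H(-A^\top\lambda)$.

By Assumption 1, some $x\in\mathcal X$ satisfies all limits with a margin $d_1>0$. Hence $F(\lambda)\ge d_1\|\lambda\|$, and a minimizer exists.

**Assumption 3.** The minimizer $\lambda^\circ$ of $F$ is unique.

This holds if $v$ is affine and $A$ has full row rank. It also holds for almost every constant shift of $v$ that preserves strict feasibility, because the conjugate of $F$ is differentiable almost everywhere in the interior of its domain.

▲ The *critical noise level* is
$$s_c:=1/\|\lambda^\circ\|\in(0,\infty].\tag{9}$$

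### B. Response to Large Multipliers

When $\lambda$ is large and has direction $\theta\in\mathbb S$, the target $u$ in (2) nearly minimizes $\theta^\top\xi x$ over $\mathcal X$. The noise in $\xi^\top\theta$ is approximately distributed as $sg$, whatever $\theta$ is. This suggests the mean response
$$\psi_\theta(x):=\nabla H\big(-A(x)^\top\theta/s\big).$$
The fixed points of $\psi_\theta$ are the stationary points of $J_\theta:=s\Omega+\theta^\top v$.

**Assumption 4.** At the noise level $s$ considered, $\psi_\theta$ has exactly one fixed point $x_\theta\in\mathcal X$ for each $\theta\in\mathbb S$.

By strong convexity of $\Omega$, this holds for all $s$ if $\theta^\top v$ is convex for every $\theta\in\mathbb S$. In particular, *it is automatic for affine networks*. For a general nonlinear model it holds whenever $s>L_vL_H$.

**Lemma 1.** *Let Assumptions 1–4 hold.*

*1) The point $x_\theta$ is the unique minimizer of $J_\theta$ and is continuous in $\theta$. For $\theta\in\mathbb S$ and $\beta\in\mathcal K$,*
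$$(\theta-\beta)^\top v(x_\theta)-h_{\mathcal V}(\theta)+h_{\mathcal V}(\beta)\le s\,[F(\beta/s)-F(\theta/s)].\tag{10}$$

*2) If $s>s_c$, the penalized problem*
$$\min_{x\in\mathcal X}\ s\,\Omega(x)+\mathrm{dist}(v(x),\mathcal V)\tag{11}$$
*has a unique solution $x^s$, and its violation $e^s:=v(x^s)-\mathrm{Proj}_{\mathcal V}(v(x^s))$ is nonzero. The vector $\theta^s:=e^s/\|e^s\|$ lies in $\mathbb S$ and minimizes $F(\cdot/s)$ on the unit ball. Moreover, $x^s=x_{\theta^s}$ and $(\theta^s)^\top v(x^s)-h_{\mathcal V}(\theta^s)=\|e^s\|$.*

The proof is in Appendix A.

**Remark 1.** (*Origin of the Threshold.*) Consider
$$V_\beta(\lambda):=\|\lambda\|-\beta^\top\lambda.\tag{12}$$
We will show that, for large $\lambda$, the mean rate of change of $V_\beta/\gamma$ is at most the left side of (10), up to a small error. For $\beta=s\lambda^\circ$, this rate is negative in every direction whenever $s\ne s_c$. If $s<s_c$, then $\|\beta\|<1$ and $V_\beta$ is positive definite, so its decrease pulls $\lambda$ back. If $s>s_c$, then $V_\beta$ is unbounded below, and the same decrease carries $\lambda$ to infinity.

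## IV. Performance Analysis

### A. Behavior on Both Sides of the Threshold

**Definition 1.** Fix the network data $(\mathcal X,\mathcal X^+,v,\underline v,\bar v)$ and the numbers $\kappa_n,\epsilon,s$. A statement holds *under fast probing* if there is $\rho>0$ with the following property. For any cost, gains, step sizes and amplitude satisfying
$$L_v(a+k_x)\le\rho,\tag{13}$$
there is $\varepsilon_\omega^*>0$ such that the statement holds with $\sigma=sa\sqrt\epsilon$, for all $\varepsilon_\omega\in(0,\varepsilon_\omega^*)$ and all initial states.

For affine networks, (13) is no restriction. In all cases, $\varepsilon_\omega^*$ is independent of the initial state.

▲ Let $v^{\rm av}(t):=\frac1t\int_0^tv(\hat x(t'))\,dt'$ be the time average of the true voltages.

**Theorem 1.** (*Global Stability Below the Threshold.*) *Let Assumptions 1–4 hold and $s<s_c$. Under fast probing, there is $c_0>0$ such that*
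$$\sup_{t\ge0}\ \mathbb E\exp\big(c_0(\|\lambda(t)\|+\|\zeta(t)\|)\big)<\infty.$$
*Almost surely, the multipliers are $O(\log t)$, and the distance from $v^{\rm av}(t)$ to the box $[\underline v,\bar v]$ tends to zero.*

**Theorem 2.** (*Almost Sure Divergence Above the Threshold.*) *Let Assumptions 1–4 hold, let $s>s_c$, and fix a precision $\nu\in(0,\|e^s\|)$. Under fast probing, almost surely,*
$$\limsup_{t\to\infty}\Big\|\frac{\lambda(t)}{\gamma t}-e^s\Big\|\le\nu,\qquad \limsup_{t\to\infty}\|v^{\rm av}(t)-v(x^s)\|\le\nu.$$
*In particular, the multipliers grow linearly, and the average voltages eventually stay a positive distance outside the limits.*

The proofs are in Appendices B and C.

**Remark 2.** We note four points about these theorems.

- The stability condition is $a^2\epsilon>\sigma^2\|\lambda^\circ\|^2$. In an affine network, slowing the primal or dual dynamics does not move this boundary.
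- The noiseless analysis of [1] takes $\epsilon$ and $a$ small. Both choices raise $s$, so noise limits how far that tuning can be pushed.
- Sensors of unequal intensities $\sigma_j$ are covered if bus $j$ uses the dual step $\alpha_\lambda/\sigma_j^2$. Dividing $v_j$ by $\sigma_j$ and multiplying its multipliers by $\sigma_j$ restores our model. The condition becomes $a^2\epsilon>\sum_j(\sigma_j\lambda_j^\circ)^2$.
- Theorem 1 concerns the multipliers and the average voltages. It does not assert optimal cost or instantaneous feasibility.

### B. Consequences

**Corollary 1.** (*Steiner Point Criterion.*) *Under Assumptions 1–3, $s_c=\infty$ if and only if $\underline v\le v(x^{\rm St})\le\bar v$. In all cases, $s_c\ge d_1/H(0)$.*

The Steiner point is unrelated to the cost. The controller can therefore fail even when no voltage limit is active at the optimum. Such a failure can be too slow to appear in a simulation.

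**Corollary 2.** (*Delayed Failure.*) *In the setting of Theorem 2, let $x^*$ minimize $c$ over $\mathcal X$. Suppose that $\mu(0)$ and all values of $v(x^*+a\sin(\omega t))$ lie at least $d_2>0$ inside every limit. Start from $x^*$ with zero multipliers. The probability that $x$ or any multiplier has moved by time $t$ is at most*
$$2M(1+3t/\epsilon)\exp\big(-d_2^2/(2a^2s^2)\big).$$
*Nevertheless, the multipliers diverge almost surely.*

Both corollaries are proved in Appendix E.

## V. Examples

The following examples are evaluated in closed form.

### A. One Compensator

Take one SVC and one monitored bus, with $v=b+Aq$, $A>0$, and an idle upper limit. Let $q^r$ be the injection that just meets the lower limit, and put $\phi:=(q^r-\underline q)/(\bar q-\underline q)<1$. By (6), $s_c=\infty$ if $\phi\le1/2$. Otherwise
$$s_c=\frac{A}{\Phi^{-1}(\phi)},\qquad |e^s|=A(\bar q-\underline q)\,[\phi-\Phi(A/s)]\quad\text{for }s>s_c.\tag{14}$$
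Lowering $\underline q$ enlarges the capacity set, but it increases $\phi$. Extra capacity can therefore destabilize a stable loop.

For a sense of scale, take the amplitude $a=0.05$ MVar and the reduced range $[-1.45,0.55]$ MVar from [1]. Suppose that $A=0.03$ p.u./MVar and $q^r=0.45$ MVar, so that $\phi=0.95$. The steady-state standard deviation of the noise in $\mu$ is $as/\sqrt2$. The threshold is reached when this is about $6.4\times10^{-4}$ p.u. At twice that noise, $|e^s|\approx0.009$ p.u.

### B. Separate Feeders with a Common Controller

Take $M$ electrically separate feeders of the above type, with individual thresholds $s_{c,j}$. Let every device use the measurements of all buses, as in (2). The function $F$ separates, so
$$s_c^{-2}=\sum_{j=1}^M s_{c,j}^{-2}.$$
For identical feeders, the threshold falls by the factor $\sqrt M$. Feeders that are stable individually can thus fail together. The reason is that each device multiplies the other feeders' multipliers by noisy estimates of sensitivities that are in fact zero.

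## VI. Conclusion

We identified the critical white-noise level of a model-free primal-dual voltage controller under fast probing and Assumptions 1–4. It is the reciprocal of the multiplier norm in the auxiliary problem (7). Beyond it, the long-run voltages are those of a problem that only penalizes the violations. The analysis does not cover the borderline $s=s_c$, voltage-dependent noise such as that simulated in [1], or unmerged multipliers at a bus that can reach both limits.

## Appendix

### A. Proof of Lemma 1

The function $J_\theta$ attains its minimum on $\mathcal X$. Every minimizer satisfies $-A(x)^\top\theta/s\in\partial\Omega(x)$, which means $x=\psi_\theta(x)$. Hence $x_\theta$ is the only minimizer. The map $\theta\mapsto x_\theta$ has a closed graph in a compact set, so it is continuous. By (8),
$$sF(\beta/s)\ge h_{\mathcal V}(\beta)-s\Omega(x_\theta)-\beta^\top v(x_\theta),$$
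with equality at $\beta=\theta$. Subtracting the equality gives (10).

Now let $s>s_c$, and let $\theta^*$ minimize $sF(\cdot/s)$ on the unit ball. The only global minimizer is $s\lambda^\circ$, which lies outside the ball. Therefore $\theta^*\in\mathbb S$, and $-e_0\theta^*$ is a subgradient at $\theta^*$ for some $e_0>0$.

Put $v^*:=v(x_{\theta^*})$. The inner minimizer in (8) is unique here, so by Danskin's theorem the subdifferential equals $\partial h_{\mathcal V}(\theta^*)-v^*$. Thus $v^*-e_0\theta^*$ is a point of $\mathcal V$ with outward normal $\theta^*$. It follows that
$$v^*-\mathrm{Proj}_{\mathcal V}(v^*)=e_0\theta^*,\qquad \theta^{*\top}v^*-h_{\mathcal V}(\theta^*)=e_0.$$
The objective of (11) is at least $J_{\theta^*}(x)-h_{\mathcal V}(\theta^*)$, with equality at $x_{\theta^*}$. So $x_{\theta^*}$ is the unique solution of (11), and $\theta^s=\theta^*$. ∎

### B. Proof of Theorem 1

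▲ The contributions of the noise to $\xi$ and $\mu$ are
$$\Xi(t):=\frac{2s}{\sqrt\epsilon}\int_0^te^{-(t-t')/\epsilon}\,dB(t')\sin(\omega t')^\top,\qquad \eta(t):=\frac\sigma\epsilon\int_0^te^{-(t-t')/\epsilon}\,dB(t').$$
Divide time into windows $[kT,(k+1)T]$. Write $\lambda_k,\zeta_k$ for the values at time $kT$, $\mathcal F_k$ for the past up to that time, and $\langle\cdot\rangle_k$ for the average over window $k$. Put
$$Y_k:=\|\Xi(kT)\|+\|\eta(kT)\|,\qquad Z_k:=1+\sup_{\text{window }k}(\|\Xi\|+\|\eta\|).$$
In case (a), let $2d_0>0$ be the smallest distance from an idle limit to the range of its voltage on $\mathcal X^+$. In case (b), let $d_0=1$.

The following lemma is proved in Appendix D.

**Lemma 2.** *There is a constant $C_0$, depending only on the network data, such that the following holds for each $\delta>0$ under fast probing. There are constants $T\ge2\epsilon$ and $R,c_1,C_1>0$, a deterministic index $k_0$, and $\mathcal F_{k+1}$-measurable variables $\mathcal E_k\ge Z_k/T$ with these properties.*

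*1) For all $0\le l\le i$, $m\ge1$ and $r\ge0$,*
$$\mathbb P\Big(\sum_{k=i}^{i+m-1}(\mathcal E_k-2\delta)>C_1Y_l+r\ \Big|\ \mathcal F_l\Big)\le e^{-c_1(m+r)}.\tag{15}$$

*2) For all $k\ge k_0$ and all $j$,*
$$\|\lambda_{k+1}-\lambda_k\|\le\gamma T(C_0+\mathcal E_k),\qquad \zeta_{j,k+1}\le[\zeta_{j,k}-\gamma Td_0]_++\gamma T\mathcal E_k.\tag{16}$$

*3) If $k\ge k_0$ and $\|\lambda_k\|\ge R(1+\|\zeta_k\|)$, then, with $\theta=\lambda_k/\|\lambda_k\|$,*
$$
\begin{aligned}
\|\langle v(\hat x)\rangle_k-v(x_\theta)\|&\le\mathcal E_k,\\
\mathrm{dist}\Big(v(x_\theta)-\frac{\lambda_{k+1}-\lambda_k}{\gamma T},\ \mathcal V\Big)&\le\mathcal E_k,\\
\Big|\frac{\|\lambda_{k+1}\|-\|\lambda_k\|}{\gamma T}-\theta^\top v(x_\theta)+h_{\mathcal V}(\theta)\Big|&\le\mathcal E_k.
\end{aligned}\tag{17}
$$

**Step 1)** *Derive a drift inequality for any $s\ne s_c$.*

Whenever (17) applies, its last two lines and (10) give, for every $\beta\in\mathcal K$,
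$$\frac{V_\beta(\lambda_{k+1})-V_\beta(\lambda_k)}{\gamma T}\le s[F(\beta/s)-F(\theta/s)]+(1+\|\beta\|)\mathcal E_k.\tag{18}$$
Now fix $\beta:=s\lambda^\circ$. Since $\|\beta\|\ne1$, Assumption 3 and compactness give
$$\Delta:=\min_{\theta\in\mathbb S}s[F(\theta/s)-F(\lambda^\circ)]>0.$$
Define $K_0:=(1+\|\beta\|)C_0+\Delta$ and $K_1:=1+\|\beta\|+MK_0/d_0$. These constants do not depend on $\delta$, so we may take
$$\delta\le\min\{\Delta/(8K_1),\ d_0/2\}.$$
Let
$$U_k:=V_\beta(\lambda_k)+\frac{K_0}{d_0}\sum_j\zeta_{j,k},$$
and let $\mathcal B$ be the bounded set of pairs $(\lambda,\zeta)$ with $0\le\zeta_j\le\gamma Td_0$ for all $j$ and $\|\lambda\|\le R(1+\|\zeta\|)$. For $k\ge k_0$,
$$\frac{U_{k+1}-U_k}{\gamma T}\le-\Delta+K_1\mathcal E_k+K_0\mathbf 1\{(\lambda_k,\zeta_k)\in\mathcal B\}.\tag{19}$$
On $\mathcal B$, this follows from (16). If some $\zeta_{j,k}>\gamma Td_0$, it also follows from (16), because that coordinate contributes $-K_0$. In the remaining case (18) applies.

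**Step 2)** *Bound the multipliers when $s<s_c$.*

Here $\|\beta\|<1$, so $U_k$ dominates a positive multiple of $\|\lambda_k\|+\|\zeta_k\|$. Sum (19) from the last index in $[k_0,k)$ at which the pair is in $\mathcal B$, or from $k_0$ if there is none. For a constant $C$, this gives
$$U_k\le U_{k_0}+C+\gamma TK_1\max_{k_0\le i<k}\sum_{l=i}^{k-1}(\mathcal E_l-2\delta).$$
Apply (15) conditionally on $\mathcal F_0$, where $Y_0=0$, and sum over $m=k-i$. The maximum then has an exponential tail, uniformly in $k$.

Within window $k$, the multipliers increase in magnitude by at most a constant times $Z_k\le T\mathcal E_k$. Hence $U_{k_0}$ has an exponential tail, and so does the supremum of $\|\lambda\|+\|\zeta\|$ over each window, uniformly in $k$. This proves the moment bound. The Borel–Cantelli lemma gives the bound $O(\log t)$.

**Step 3)** *Bound the average violation.*

Integrating (4) and the equation for $\mu$ gives
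$$v^{\rm av}(t)-\frac1t\int_0^t\pi\,dt'=\frac{\lambda(t)-\lambda(0)}{\gamma t}+\frac{\epsilon(\mu(t)-\mu(0))-\sigma B(t)}t.$$
The right side tends to zero almost surely, and the average of $\pi$ lies in $\mathcal V$. Idle limits are never violated. ∎

### C. Proof of Theorem 2

We keep the notation of Appendix B. Now $\|\beta\|>1$.

Call $k\ge k_0$ a *visit* if $(\lambda_k,\zeta_k)\in\mathcal B$ and $Y_k\le TK_0/K_1$. If $Y_k$ exceeds this bound, then $K_0\le K_1\mathcal E_k$. So at every $k\ge k_0$ that is not a visit, (19) gives
$$\frac{U_{k+1}-U_k}{\gamma T}\le-\frac\Delta2+2K_1(\mathcal E_k-2\delta).\tag{20}$$

**Step 1)** *Show that there are finitely many visits.*

Condition on $\mathcal F_k$ at a visit $k$. Let $\mathbb Q$ be the law under which $\sigma B$ has the additional drift $\Gamma\beta$ during the next $m$ windows, where $\Gamma>0$. On these windows,
$$\eta=\eta'+\Gamma\chi\beta,\qquad \chi(t):=1-e^{-(t-kT)/\epsilon},$$
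and $\eta'$ has under $\mathbb Q$ the law that $\eta$ has under $\mathbb P$. In this step, $C$ denotes constants independent of $k$, $m$ and $\Gamma$.

Since $\beta\in\mathcal K$, the added term moves $\mu$ away from the idle limits. Since also $\mu-\eta$ is bounded, we have $\|\pi\|\le C(1+\|\eta'\|)$ and $\dot\zeta_j\le C(1+\|\eta'\|)$. The integral of $\chi$ over the $m$ windows is at least $mT/2$. Hence, by (4),
$$U_{k+m}\le-\tfrac12\gamma\Gamma\|\beta\|(\|\beta\|-1)mT+C+C\int_{kT}^{(k+m)T}(1+\|\eta'\|)\,dt.$$
Under $\mathbb Q$, the last integral has mean at most $Cm$, and $Y_{k+m}$ has mean at most $C(1+\Gamma)$. By Markov's inequality, we can fix $\Gamma$ and $Y^*$, independently of $k$ and $m$, so that the event
$$\{U_{k+m}\le-m,\ \ Y_{k+m}\le Y^*\}$$
has $\mathbb Q$-probability at least $1/2$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, its $\mathbb P$-probability is at least $\frac14\exp(-\Gamma^2\|\beta\|^2mT/\sigma^2)$.

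Fix $m$ so large that $U>-m/2$ on $\mathcal B$. By (15) with $l=i=k+m$, we may also assume that, given the event above,
$$2\gamma TK_1\sup_{i\ge k+m}\ \sum_{l=k+m}^{i}(\mathcal E_l-2\delta)\le m/2$$
with probability at least $1/2$. When both events occur, induction with (20) shows that $U\le-m/2$ from index $k+m$ on, so no further visit occurs.

Thus, at every visit, the conditional probability of having finitely many visits is at least a fixed positive number. By Lévy's zero–one law, there are almost surely finitely many visits.

**Step 2)** *Establish linear growth.*

By (15) and the Borel–Cantelli lemma, $\limsup_k\frac1k\sum_{l<k}\mathcal E_l\le2\delta$ almost surely. Summing (20) and using $U_k\ge-\|\beta\|\|\lambda_k\|$ gives
$$\liminf_{k\to\infty}\frac{\|\lambda_k\|}{\gamma kT}\ge\frac{\Delta}{2\|\beta\|}.\tag{21}$$
The last-visit estimate of Appendix B, applied to the second inequality of (16), gives $\zeta_k=O(\log k)$, because $2\delta\le d_0$. So (17) applies for all large $k$.

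**Step 3)** *Identify the direction and the speed.*

Write $\theta_k=\lambda_k/\|\lambda_k\|$, and use (18) with $\theta^s$ in place of $\beta$. By Lemma 1, its right side is at most $2\mathcal E_k$. Since $V_{\theta^s}(\lambda_k)=\frac12\|\lambda_k\|\|\theta_k-\theta^s\|^2$, inequality (21) yields
$$\limsup_{k\to\infty}\|\theta_k-\theta^s\|^2\le16\|\beta\|\delta/\Delta.$$
Now average the first and third lines of (17) over $k$, and use the continuity of $x_\theta$ and $h_{\mathcal V}$ on $\mathbb S$. By Lemma 1, all limit points of $v^{\rm av}(kT)$ and of $\|\lambda_k\|/(\gamma kT)$ lie close to $v(x^s)$ and $\|e^s\|$, respectively. The error bound depends only on the network data, $s$ and $\delta$, and tends to zero with $\delta$.

For small $\delta$, both claims therefore hold at the times $kT$. They extend to all times because $Z_k=O(\log k)$. ∎

### D. Proof of Lemma 2

In this proof, $O(\cdot)$ hides constants that depend only on the data fixed in Definition 1. A constant $C$ may also depend on the cost, gains, step sizes and amplitude, and $C_T$ may further depend on $T$. None of them depends on $R$, $\varepsilon_\omega\le1$ or the initial state. The parameters $r_0\in(0,1]$, $T_0\ge1$, $\rho$, $T$ and $R$ are chosen in this order in Step 5, with $T$ a multiple of $T_0$.

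**Step 1)** *Separate the noise from the filters.*

Variation of constants gives
$$\xi(t)-\Xi(t)=e^{-t/\epsilon}\xi(0)+\frac2{a\epsilon}\int_0^te^{-(t-t')/\epsilon}v(\hat x(t'))\sin(\omega t')^\top dt'.$$
Insert $v(\hat x)=v(x)+aA(x)\sin(\omega t')+O(L_va^2)$. The entries of $\sin(\omega t')$ and of $2\sin(\omega t')\sin(\omega t')^\top-I$ have primitives of size $O(\varepsilon_\omega)$, and $\dot x=O(k_x)$. Integration by parts shows that
$$\xi-\Xi=A(x)+O(L_v(a+k_x)),$$
up to an error of at most $C\varepsilon_\omega+C(1+\|\xi(0)\|)e^{-t/\epsilon}$.

Likewise, $\mu-\eta$ is a weighted mean of the past true voltages and of $\mu(0)$, which has weight $e^{-t/\epsilon}$. So for small $\varepsilon_\omega$ there is a deterministic $k_0$ such that, for $t\ge k_0T$,
$$\xi=A(x)+\Xi+O(\rho),\qquad \|\mu-\eta\|\le1+\max_{\mathcal X^+}\|v\|,\tag{22}$$
and $\mu-\eta$ lies at least $d_0$ inside each idle limit.

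**Step 2)** *Bound the increments of the multipliers.*

Let $D_k$ be the supremum of $\frac1T\|\int_I\eta\,dt\|$ over the subintervals $I$ of window $k$. In case (a), each of the multipliers $\lambda_j^\pm$ solves
$$\dot\ell=\max(\gamma f,-k_\lambda\ell),\qquad \ell\ge0,$$
where $f$ is $\mu_j-\bar v_j$ or $\underline v_j-\mu_j$. We always have $\dot\ell\ge\gamma f$, with equality while $\ell>\alpha_\lambda|f|$. On a window $[t_1,t_2]$, consider the last time at which $\ell\le\alpha_\lambda|f|$. This gives
$$\ell(t_2)\le\max\Big\{\ell(t_1)+\gamma\int_{t_1}^{t_2}f,\ \ \sup_{t\in[t_1,t_2]}\Big[\alpha_\lambda|f(t)|+\gamma\int_t^{t_2}f\Big]\Big\}.$$
With Step 1, these two bounds prove (16) whenever $\mathcal E_k\ge C(D_k+Z_k/T)$ for a large enough $C$. In case (b), (16) is immediate because $\pi$ is bounded.

It follows that every left side in (17) is at most $C(1+D_k+Z_k/T)$. After enlarging $C$, (17) therefore holds whenever $Z_k>T$. So in Steps 3 and 4 we assume $Z_k\le T$ and $\|\lambda_k\|\ge R(1+\|\zeta_k\|)$.

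**Step 3)** *Average the target $u$ over short intervals.*

Throughout window $k$, the vector that multiplies $\xi^\top$ in (2), divided by $\|\lambda_k\|$, is within $C_T/R$ of $\theta$. The variational inequality for the projection gives
$$h_{\mathcal X}(-\xi^\top\theta)+\theta^\top\xi u\le C_T/R.$$
Split the window into intervals $I_i=[iT_0,(i+1)T_0]$. Write $x^i=x(iT_0)$ and $w=-A(x^i)^\top\theta$. On $I_i$, (13) gives $A(x)=A(x^i)+O(\rho T_0)$. By (22),
$$h_{\mathcal X}(w-\Xi^\top\theta)-(w-\Xi^\top\theta)^\top u\le\delta_1:=O(\rho T_0)+C_T/R.$$
Since $u\in\mathcal X$, for every $w'$ we obtain
$$(w'-w)^\top u\le h_{\mathcal X}(w'-\Xi^\top\theta)-h_{\mathcal X}(w-\Xi^\top\theta)+\delta_1.\tag{23}$$

▲ Define
$$G_i:=\sup_{\theta',w'}\Big|\frac1{T_0}\int_{I_i}h_{\mathcal X}(w'-\Xi^\top\theta')\,dt-sH(w'/s)\Big|,$$
where $\|\theta'\|=1$ and $\|w'\|\le1+\max_{\mathcal X}\|A\|$. This variable depends on the noise only.

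Let $z^i$ be the average of $u$ over $I_i$ minus $\psi_\theta(x^i)$. Average (23), take $w'-w$ of length $r_0$ in the direction of $z^i$, and use the Lipschitz bound on $\nabla H$. This gives
$$\|z^i\|\le\frac{L_Hr_0}{2s}+\frac{2G_i+\delta_1}{r_0}.\tag{24}$$

**Step 4)** *Average the voltages and the multiplier increments.*

We claim that there is $C_2$, depending only on $\delta$ and the fixed data, such that
$$\|\langle v(\hat x)\rangle_k-v(x_\theta)\|\le\delta/4+C_2\,\mathrm{avg}_i\|z^i\|.\tag{25}$$
The claim requires $\rho$ to be small given $T_0$, and it allows arbitrarily large $T$.

Suppose first that $v$ is affine. Then $\psi_\theta\equiv x_\theta$. Also $\|\langle\hat x-u\rangle_k\|\le C/T$, by the equation for $x$. So (25) holds for large $T$.

Now suppose that $L_v>0$. By (13), both $a$ and $\tau:=k_xT_0$ are small with $\rho$, and we may assume $\tau\le1$. We have
$$x^{i+1}=x^i+\tau\big(\psi_\theta(x^i)-x^i+z^i+O(\tau)\big).$$
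Group the intervals into blocks of $\lceil T_1/\tau\rceil$, with $T_1$ chosen below, and let each window consist of whole blocks. On each block, let $\tilde x^i$ start at the same point as $x^i$ and follow
$$\tilde x^{i+1}=\tilde x^i+\tau\big(\psi_\theta(\tilde x^i)-\tilde x^i\big).$$
Since $\psi_\theta$ is Lipschitz uniformly in $\theta$, Gronwall's inequality gives
$$\max_i\|x^i-\tilde x^i\|\le(T_1+1)\,e^{O(T_1+1)}\big(\mathrm{avg}_i\|z^i\|+O(\tau)\big).\tag{26}$$

The recursion for $\tilde x^i$ is a generalized conditional gradient method [20], because $\psi_\theta(x)$ minimizes the strongly convex function $\theta^\top A(x)(\cdot)+s\Omega$. Convexity of $\Omega$ gives
$$J_\theta(\tilde x^{i+1})\le J_\theta(\tilde x^i)-\frac{s\tau}{2L_H}\|\psi_\theta(\tilde x^i)-\tilde x^i\|^2+O(\tau^2).$$
As $J_\theta$ is bounded, the block average of $\|\psi_\theta(\tilde x^i)-\tilde x^i\|^2$ is $O(1/T_1+\tau)$. By Assumption 4 and compactness, there is $C_\delta$ such that
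$$\|v(x)-v(x_\theta)\|\le\delta/8+C_\delta\|\psi_\theta(x)-x\|^2\quad\text{on }\mathcal X\times\mathbb S.$$
Choose $T_1$ so that the term $C_\delta\,O(1/T_1)$ is at most $\delta/16$. Through (26), this fixes $C_2$. The remaining errors are bounded by a fixed multiple of $\tau+a$, and are at most $\delta/16$ for small $\rho$. This proves (25).

For the multipliers, (4) and the equation for $\mu$ give
$$\frac{\lambda_{k+1}-\lambda_k}{\gamma T}=\langle\mu\rangle_k-\langle\pi\rangle_k,\qquad \|\langle\mu-v(\hat x)\rangle_k\|\le D_k+C/T,$$
and $\langle\pi\rangle_k\in\mathcal V$. The vector $\lambda+\alpha_\lambda(\mu-\pi)$ is normal to $\mathcal V$ at $\pi$. After division by $\|\lambda_k\|$, it is within $C_T/R$ of $\theta$. Hence $|\theta^\top\pi-h_{\mathcal V}(\theta)|\le C_T/R$. Finally, $\|\lambda_{k+1}\|-\|\lambda_k\|$ is within $C_T/R$ of $\theta^\top(\lambda_{k+1}-\lambda_k)$.

So each left side in (17) exceeds the right side of (25) by at most $D_k+C/T+C_T/R$.

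**Step 5)** *Choose the parameters.*

For a unit vector $\theta'$, the vector $\Xi(t)^\top\theta'$ is centered Gaussian with covariance
$$s^2(1-e^{-2t/\epsilon})I+O(\varepsilon_\omega).$$
For $t'>t$, the matrix $\Xi(t')$ is $e^{-(t'-t)/\epsilon}\Xi(t)$ plus an independent term. So the values of $h_{\mathcal X}(w'-\Xi^\top\theta')$ at these two times have covariance $O(e^{-(t'-t)/\epsilon})$.

For fixed $(\theta',w')$, the absolute value in the definition of $G_i$ therefore has mean $O(T_0^{-1/2}+\varepsilon_\omega^{1/2})$. It is Lipschitz in $(\theta',w')$, with a random constant of mean $O(1)$. Passing to a finite net shows that $\sup_i\mathbb EG_i\to0$ as $T_0\to\infty$ and $\varepsilon_\omega\to0$.

Doob's inequality on unit intervals gives $\mathbb EZ_k\le C\sqrt T$. Since $\eta\,dt=\sigma\,dB-\epsilon\,d\eta$, we also have $\mathbb ED_k\le C/\sqrt T$.

Define
$$\mathcal E_k:=\frac\delta2+\frac{2C_2}{r_0}\,\mathrm{avg}_iG_i+C_3\Big(D_k+\frac{Z_k}T\Big),$$
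where the average is over window $k$, and $C_3\ge1$ is a sufficiently large constant independent of $T$. Make the choices in the following order.

1) Choose $r_0$ with $C_2L_Hr_0/(2s)\le\delta/16$.
2) Choose $T_0$ so that the second term of $\mathcal E_k$ has mean at most $\delta/4$ for all small $\varepsilon_\omega$.
3) Choose $\rho$ as Step 4 requires, and so that the term $O(\rho T_0)$ contributes at most $\delta/16$ through (24) and (25).
4) Given the cost, gains, step sizes and amplitude, choose $\varepsilon_\omega^*$ as Step 1 and item 2 require. Choose $T\ge2\epsilon$ as Step 4 requires, and so that the third term of $\mathcal E_k$ has mean at most $\delta/4$.
5) Choose $R$ so that all terms of order $1/R$ together contribute at most $\delta/8$.

Then (16) and (17) hold, and $\mathbb E\,\mathcal E_k\le\delta$.

**Step 6)** *Prove the tail bound.*

We use Gaussian concentration in the following form [21]. Suppose that a functional of $B$ changes by at most $L\|f\|_{L^2}$ when $B$ is shifted by $\int_0^\cdot f$. Then it exceeds its mean by $r$ with probability at most $e^{-r^2/(2L^2)}$.

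Each $\mathcal E_k$ is a Lipschitz function of $(\Xi,\eta)$ in the supremum norm on window $k$, with a constant independent of $k$. For $t\ge lT$, the pair $(\Xi,\eta)$ is the sum of its exponentially decaying value at $lT$ and a process restarted from zero, which is independent of $\mathcal F_l$.

The decaying part changes any sum of the $\mathcal E_k$ with $k\ge l$ by at most $C_1Y_l$. The estimates of Step 5 apply equally to the restarted process, so for it each term has mean at most $\delta$.

A shift by $\int_0^\cdot f$ changes the restarted process on window $k$ by at most
$$C_T\sum_{k'\le k}e^{-(k-k')T/\epsilon}\,\|f\|_{L^2(\text{window }k')}.$$
By the Young and Cauchy–Schwarz inequalities, a sum of $m$ terms $\mathcal E_k$ then changes by at most $L\sqrt m\,\|f\|_{L^2}$, with $L$ independent of $l$, $i$ and $m$. The probability in (15) is therefore at most
$$\exp\Big(-\frac{(\delta m+r)^2}{2L^2m}\Big)\le\exp\Big(-\frac{\delta^2m+2\delta r}{2L^2}\Big).$$
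This proves (15). ∎

### E. Proofs of Corollaries 1 and 2

Since $x^{\rm St}$ is the unique minimizer of $\Omega$, we have $\partial F(0)=\mathcal V-v(x^{\rm St})$. So $\lambda^\circ=0$ if and only if $v(x^{\rm St})\in\mathcal V$, and idle limits hold automatically. Moreover,
$$d_1\|\lambda^\circ\|\le F(\lambda^\circ)\le F(0)=H(0).$$
This proves Corollary 1.

In Corollary 2, the injection stays at $x^*$ and the multipliers stay at zero as long as $\mu$ is within the limits. This is the case until some $|\eta_j|$ reaches $d_2$. The process $e^{t/\epsilon}\eta_j(t)$ is a Gaussian martingale with variance at most $\frac12a^2s^2e^{2t/\epsilon}$. By the exponential maximal inequality, the probability that $|\eta_j|$ reaches $d_2$ during a given interval of length $\epsilon/3$ is at most
$$2\exp\Big(-\frac{e^{-2/3}d_2^2}{a^2s^2}\Big)\le2\exp\Big(-\frac{d_2^2}{2a^2s^2}\Big).$$
A union bound over the buses and intervals gives the estimate. Divergence follows from Theorem 2. ∎
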